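# Central subspaces and principal components beyond elliptical symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integral of a data depth measures the dispersion of a distribution, and optimizing it over projections defines a central subspace. Francisci and Agostinelli proved that, for elliptically symmetric distributions, both minimization and maximization of this measure reproduce principal component analysis. We extend their result to mixtures of elliptical distributions with a common principal subspace. This class includes an arbitrary distribution on a subspace observed with heteroscedastic spherical noise. For the simplicial depth, maximization recovers the principal subspace of every such mixture. For both the simplicial and the halfspace depth, minimization does so when the components have a common shape orthogonally to the subspace. We describe all ties and, for the simplicial depth under the shape condition, show that local optima are global. The shape condition cannot be dropped, maximization with the halfspace depth is always valid only for lines, and no extension beyond elliptical distributions holds for all depths at once. Finally, we characterize the distributions for which the two optimization problems agree in all linear coordinates.

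## 1 Introduction

A statistical data depth $d(x,F)$ ranks the points of $\mathbb R^m$ by their centrality with respect to a distribution $F$ (Liu, 1990; Zuo and Serfling, 2000). Its Lebesgue integral $\sigma(F)$ is a measure of dispersion (Romanazzi, 2009). Francisci and Agostinelli (2026) use this measure to replace the deepest point by a subspace. For $p+q=m$, they call a $p$-dimensional subspace *central* if its orthogonal complement carries the least dispersed $q$-dimensional projection. They also consider the most dispersed $p$-dimensional projection.

Their main result (Proposition 1, renumbered 3 in the revised version) concerns absolutely continuous, elliptically symmetric distributions with a covariance matrix and finite dispersion. For these, and for any depth, the two procedures have the same solutions as principal component analysis (PCA). They also exhibit a normal mixture for which the procedures differ. Elliptical symmetry is a strong requirement for their motivating example, customs data scattered around a line, because it ties the distribution along the line to that of the residuals.

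We study all *mixtures* of elliptical distributions that share a principal affine subspace. The centers, scatter matrices and radial distributions may vary from one component to another. We say that condition (S) holds if the scatter matrices are proportional on the orthogonal complement of that subspace. This is automatic when $q=1$. For the two depths used by Francisci and Agostinelli, we obtain the following.

| Depth | Minimization agrees with PCA | Maximization agrees with PCA |
|---|---|---|
| Simplicial | under (S); can fail otherwise | always |
| Halfspace | under (S); can fail otherwise | always if $p=1$; can fail for every $p\ge2$ |

In the plane, the three methods therefore agree on the whole class. The subspace is also recovered when the variance is infinite. For an arbitrary depth we retain the elliptical case, without a density or moments, and we prove that some restriction on the depth is needed to go further.

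Projection pursuit with a univariate scale is known to recover the principal directions of elliptical distributions (Li and Chen, 1985; Bali et al., 2011). For $q=1$, minimizing the halfspace dispersion is orthogonal $L_1$ regression. Consistency of such orthogonal regression methods under spherical errors is due to Zamar (1989) and He and Liang (2000), so that special case is not new. Tyler et al. (2009) recover a discriminant subspace of elliptical mixtures by comparing two scatter matrices. Our proof uses the convexity of volume under parallel displacements (Rogers and Shephard, 1958) and the averaging over signs familiar from Kahane's contraction principle. Aishwarya et al. (2023) used a similar coordinate-by-coordinate argument to compare entropies of log-concave vectors under linear contractions.

Section 2 describes the model, and Section 3 states and proves the main result. Section 4 discusses the sharpness of its assumptions. Section 5 compares minimization and maximization for general distributions, and Section 6 concludes. The proofs for Section 4 are in the Supplemental Material.

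## 2 Elliptical mixtures

Throughout, $p,q\ge1$ and $m=p+q$. We write $\sigma(Y)$ for the dispersion of the distribution of a random vector $Y$. Affine invariance of the depth gives

$$\sigma(AY+b)=|\det A|\,\sigma(Y)\tag{1}$$

for nonsingular $A$. The halfspace depth $d_H$ of a point is the infimum of the probabilities of the closed halfspaces containing it. Its simplicial depth in $\mathbb R^k$ is the probability that it lies in the simplex generated by independent copies $Y_0,\dots,Y_k$ of $Y$. The corresponding dispersions satisfy (Romanazzi, 2009)

$$\sigma_\Delta(Y)=\mathbb E\operatorname{vol}\Delta[Y_0,\dots,Y_k],\qquad \sigma_H(Y)=\min_{c\in\mathbb R}\mathbb E|Y-c|\ \text{ if }k=1.\tag{2}$$

Let $X$ be a random vector in $\mathbb R^m$. For a linear subspace $E$, let $P_E$ be the orthogonal projection onto $E$ and set $\phi(E)=\sigma(BX)$, where the rows of $B$ are an orthonormal basis of $E$. Among the $p$-dimensional subspaces, define

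$$\mathcal M_{\min}=\arg\min_E\phi(E^\perp),\qquad \mathcal M_{\max}=\arg\max_E\phi(E).$$

The members of $\mathcal M_{\min}$ are the central subspaces. A *local solution* of either problem is a subspace that is optimal in a neighborhood in the Grassmann manifold.

The eigenvalues of a symmetric matrix $\Sigma$ are denoted by $\lambda_1(\Sigma)\ge\dots\ge\lambda_m(\Sigma)$. A $p$-dimensional subspace $E$ is *leading* for $\Sigma$ if it is spanned by orthonormal eigenvectors for the first $p$ eigenvalues. By Ky Fan's principle, $\operatorname{tr}(P_E\Sigma)\le\sum_{i\le p}\lambda_i(\Sigma)$, with equality exactly when $E$ is leading. The solutions of PCA are the leading subspaces of the covariance matrix.

**Definition 1 (Elliptical mixture).** An elliptical mixture is a random vector

$$X=T+\Lambda^{1/2}U,$$

where $T$ is a random vector, $\Lambda$ is a random positive definite matrix, and $U$ is uniform on the unit sphere and independent of $(T,\Lambda)$.

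The joint distribution of $(T,\Lambda)$ is unrestricted. The radial variable of each component is absorbed into $\Lambda$. Given $(T,\Lambda)$, every projection of $X$ of dimension less than $m$ has a density. Conditioning also shows that $X$ is integrable if and only if $T$ and $\Lambda^{1/2}$ are.

**Definition 2 (Common principal subspace).** We denote by $\mathcal P$ the set of $p$-dimensional subspaces $E$ such that, almost surely (a.s.), $T$ lies in a fixed translate of $E$ and $E$ is leading for $\Lambda$. The mixture satisfies *condition (S)* if, for some $S\in\mathcal P$, the restriction of $\Lambda$ to $S^\perp$ is a random multiple of a fixed matrix.

**Example 1 (Elliptical symmetry).** Let $T$ be constant and $\Lambda=r^2\Sigma$, with $r>0$ random and $\Sigma$ fixed. Then (S) holds and $\mathcal P$ consists of the leading subspaces of $\Sigma$. Every absolutely continuous elliptical distribution has this form (Cambanis et al., 1981).

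**Example 2 (Signal and noise).** Let $X=T+\varepsilon$, where $T$ has any distribution whose affine hull is a translate of a $p$-dimensional subspace $S$. Given $T$, let $\varepsilon$ be nonzero and spherically symmetric, with a distribution that may depend on $T$. Then (S) holds and $\mathcal P=\{S\}$. The signal may be skewed, clustered or discrete.

## 3 Central subspaces and principal components

Besides the halfspace and simplicial depths, we consider the following class.

**Definition 3 (Coordinatewise convexity).** The dispersion measure $\sigma$ is coordinatewise convex if, for all $k\ge1$, all $c\ge0$ and every integrable random vector $R$ in $\mathbb R^{k-1}$, the set of real random variables $\{Y\in L^1:\sigma(Y,R)\le c\}$ is convex and closed in $L^1$.

The simplicial dispersion has this property. Indeed, expanding the determinant in (2) gives

$$\sigma_\Delta(Y,R)=\frac1{k!}\,\mathbb E\Big|\sum_{i=0}^kc_iY_i\Big|,\tag{3}$$

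where the $(Y_i,R_i)$ are independent copies of $(Y,R)$, and the cofactor $c_i$ is an integrable function of the $R_j$ with $j\ne i$.

So does the dispersion of the zonoid depth (Koshevoy and Mosler, 1997), whose regions are $\{\mathbb E[g\cdot(Y,R)]:0\le g\le1/\alpha,\ \mathbb Eg=1\}$. The chord of such a region above $x\in\mathbb R^{k-1}$ has length $\sup\mathbb E[(g-g')Y]$, taken over admissible $g,g'$ with $\mathbb E[gR]=\mathbb E[g'R]=x$. This is convex and lower semicontinuous in $Y$, and so is its integral over $x$ and $\alpha$.

We now state the main result.

**Proposition 1.** *Let $X$ be an elliptical mixture with $\mathcal P\neq\emptyset$. If $\mathbb E\|X\|^2<\infty$, then $\mathcal P$ is the set of solutions of PCA. With or without second moments, the following statements hold.*

*(i) Simplicial depth. If $\mathbb E\|X\|<\infty$, then $\mathcal M_{\max}=\mathcal P$. If (S) also holds, then $\mathcal M_{\min}=\mathcal P$, and every local solution of either problem is global.*

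*(ii) Halfspace depth. If (S) holds and some $q$-dimensional projection has finite dispersion, then $\mathcal M_{\min}=\mathcal P$. If $p=1$ and $\mathbb E\|X\|<\infty$, then $\mathcal M_{\max}=\mathcal P$, whether or not (S) holds.*

*(iii) Coordinatewise convex dispersion. If (S) holds and $\mathbb E\|X\|<\infty$, then $\mathcal P\subset\mathcal M_{\min}\cap\mathcal M_{\max}$. The three sets coincide if, in addition, $0<\phi<\infty$ in dimensions $p$ and $q$, and $\lambda_p(\Lambda)\ge(1+\eta)\lambda_{p+1}(\Lambda)$ a.s. for some constant $\eta>0$.*

*(iv) Arbitrary depth. If $X$ is as in Example 1 and $0<\phi<\infty$ in dimensions $p$ and $q$, then $\mathcal M_{\min}=\mathcal M_{\max}=\mathcal P$, and every local solution is global.*

Part (iv) contains the result of Francisci and Agostinelli. There, the condition $0<\phi<\infty$ only excludes the case in which all projections of one dimension have dispersion $0$, or all have dispersion $\infty$. Parts (i)–(iii) require a different argument, because the projections of a mixture need not be affine images of one another.

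### 3.1 Rotation of a subspace

In this subsection we assume (S). After a translation, $T\in S$. With respect to $\mathbb R^m=S\oplus S^\perp$ we can write

$$\Lambda=\Lambda_1\oplus\rho^2\Gamma,\qquad \Lambda_1\succeq\rho^2I,\qquad 0\prec\Gamma\preceq I,\tag{4}$$

where $\Gamma$ is fixed and $\rho>0$ is random. One choice is $\rho^2=\lambda_{p+1}(\Lambda)$. Ties are described by the subspaces

$$N_1=\{y\in S:\ \langle y,T\rangle\text{ is a.s. constant and }\Lambda_1y=\rho^2y\text{ a.s.}\},\qquad N_2=\{z\in S^\perp:\Gamma z=z\}.$$

**Lemma 1.** *A $p$-dimensional subspace $E$ belongs to $\mathcal P$ if and only if $P_SE^\perp\subset N_1$ and $P_{S^\perp}E\subset N_2$.*

**Proof.** We have $\lambda_p(\Lambda)\ge\rho^2\ge\lambda_{p+1}(\Lambda)$. Hence $E$ is leading exactly when it contains the eigenvectors with eigenvalue above $\rho^2$ and is orthogonal to those with eigenvalue below $\rho^2$. The first requirement reads $P_SE^\perp\subset\ker(\Lambda_1-\rho^2I)$, and the second reads $P_{S^\perp}E\subset N_2$. Finally, $T$ lies in a fixed translate of $E$ exactly when $\langle y,T\rangle$ is a.s. constant for all $y\in P_SE^\perp$. ∎

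Put $G=I\oplus\Gamma$, $L=\Lambda_1^{1/2}\oplus\rho I$ and $\tilde X=G^{-1/2}X=T+LU$. Let $W$ be a subspace with orthonormal basis $b_1,\dots,b_k$, arranged as the rows of $B$. By (1),

$$f(W):=\phi(G^{-1/2}W)=\frac{\sigma(B\tilde X)}{D(W)^{1/2}},\qquad D(W)=\det(BG^{-1}B^\top).\tag{5}$$

With $K=(G^{-1}-I)^{1/2}$, whose kernel is $S\oplus N_2$, Sylvester's determinant identity gives

$$D(W)=\det\Big(I+\sum_{j=1}^kKb_j(Kb_j)^\top\Big).\tag{6}$$

The map $W\mapsto G^{-1/2}W$ is a homeomorphism of each Grassmann manifold. By Lemma 1, it fixes every $E\in\mathcal P$ and its orthogonal complement. It therefore suffices to prove the statements that assume (S) with $f$ in place of $\phi$.

We repeatedly use that, for $a\in\mathbb R$ and a symmetric random variable $\xi$,

$$\mathbb E|a+\xi|=\mathbb E\max(|a|,|\xi|).\tag{7}$$

**Lemma 2.** *Let $1\le k\le m-1$, and let $y,z,b_2,\dots,b_k$ be orthonormal, with $y\in S$ and $z\in S^\perp$. For $0\le\theta\le\pi/2$, let $W_\theta$ be spanned by $b_1=y\cos\theta+z\sin\theta$ and $b_2,\dots,b_k$.*

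*(a) If $y\in N_1$ and $z\in N_2$, then $f(W_\theta)$ is constant in $\theta$, for every depth.*

*(b) If $\sigma$ is coordinatewise convex and $X$ is integrable, then $f(W_\theta)$ is non-increasing. It is strictly decreasing if, in addition, $z\notin N_2$ and $0<f(W_\theta)<\infty$ for all $\theta$.*

*(c) If $\sigma=\sigma_\Delta$ and $X$ is integrable, then $f(W_\theta)$ is strictly decreasing except in case (a).*

**Proof.** In (6) we have $Kb_1=\sin\theta\,Kz$. Thus $D(W_\theta)$ is constant if $z\in N_2$ and strictly increasing otherwise. It remains to study the numerator in (5).

Let $R=(\langle b_j,\tilde X\rangle)_{j\ge2}$, and let $V$ be the random subspace spanned by $Lb_2,\dots,Lb_k$. Write $Ly=a+w$ with $a\in V$ and $w\perp V$. Since $Lz=\rho z$, the vector $z$ is orthogonal to $V$ and to $Ly$, hence to $w$. For suitable coefficients $\beta_j$ we have $a=\sum_{j\ge2}\beta_jLb_j$, so

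$$\|w\|=\Big\|L\Big(y-\sum_{j\ge2}\beta_jb_j\Big)\Big\|\ge\rho\Big(1+\sum_{j\ge2}\beta_j^2\Big)^{1/2}\ge\rho.\tag{8}$$

If $\|w\|=\rho$, then $a=0$ and $\Lambda_1y=\rho^2y$.

Let $\mathcal G$ be the sigma-field generated by $T$, $\Lambda$ and $P_VU$. Both $R$ and $Z=\langle y,T\rangle+\langle a,U\rangle$ are $\mathcal G$-measurable, and

$$\langle b_1,\tilde X\rangle=Z\cos\theta+\langle w\cos\theta+\rho z\sin\theta,\,U\rangle.$$

Given $\mathcal G$, the vector $P_{V^\perp}U$ is uniform on a sphere of positive radius in $V^\perp$, and $\dim V^\perp\ge2$. Hence $\xi=\langle z,U\rangle$ is conditionally symmetric, has no atoms, and has $0$ in its conditional support. Moreover,

$$B\tilde X\overset d=(Y_\theta,R),\qquad Y_\theta=Z\cos\theta+v_\theta\xi,\qquad v_\theta=\big(\rho^2+(\|w\|^2-\rho^2)\cos^2\theta\big)^{1/2}.\tag{9}$$

By (8), $v_\theta$ is non-increasing in $\theta$.

(a) If $y\in N_1$, then $Ly=\rho y$ is orthogonal to $V$. Thus $Z$ is constant and $v_\theta=\rho$, and the distributions in (9) are translates of one another.

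(b) Let $\theta<\theta'$, $s=\cos\theta'/\cos\theta$ and $t=v_{\theta'}/v_\theta$. Both $s$ and $t$ lie in $[0,1]$; $s$ is deterministic and $t$ is $\mathcal G$-measurable. With $\operatorname{sgn}0=1$,

$$Y_{\theta'}=\frac12\int_{-1}^1\big[\operatorname{sgn}(s-\alpha)\,Z\cos\theta+\operatorname{sgn}(t-\alpha)\,v_\theta\xi\big]\,d\alpha.$$

By conditional symmetry of $\xi$, each integrand paired with $R$ has the distribution of $(Y_\theta,R)$ or of $(-Y_\theta,R)$. By (1), these have the same dispersion. The Riemann sums are convex combinations of integrands and converge in $L^1$. Therefore $\sigma(Y_{\theta'},R)\le\sigma(Y_\theta,R)$, which together with the behavior of $D$ proves (b).

(c) The numerator is finite, and it is positive because $B\tilde X$ has a density. So it suffices to show that equality of the numerators at some $\theta<\theta'$ forces $y\in N_1$. By (3), the numerator is $\Psi(\cos\theta,v_\theta)/k!$, where

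$$\Psi(s,v)=\mathbb E\Big|s\sum_{i=0}^kc_iZ_i+\sum_{i=0}^kc_iv_i\xi_i\Big|$$

and the subscript $i$ labels independent copies. Each $c_i$ is nonzero a.s., since $R$ has a density; for $k=1$ the cofactors are $\pm1$.

Condition on $\mathcal G_0,\dots,\mathcal G_k$. The second sum is symmetric and has $0$ in its support. By (7), $\Psi$ is non-decreasing in $s\ge0$, and strictly increasing unless $\sum c_iZ_i=0$ a.s. Applying (7) to one $\xi_i$ at a time shows that $\Psi$ is also non-decreasing in $v$. When $\sum c_iZ_i=0$, the sum of the remaining terms has $0$ in its support, so increasing $v$ on a set of positive probability strictly increases $\Psi$.

Equality thus forces $\sum c_iZ_i=0$ and $v_\theta=v_{\theta'}$ a.s. The second identity gives $\|w\|=\rho$. By (8), $\Lambda_1y=\rho^2y$ and $Z=\langle y,T\rangle$. Now condition on all the pairs $(T_i,\Lambda_i)$. The $R_i$ have a joint density, and the determinant $\sum c_i\langle y,T_i\rangle$ is a polynomial in them. This polynomial vanishes identically only if all the numbers $\langle y,T_i\rangle$ are equal. Hence $\langle y,T\rangle$ is a.s. constant, and $y\in N_1$. ∎

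### 3.2 Proof of the equivalence

**Proof of Proposition 1.** With finite second moments, $\operatorname{Cov}X=\operatorname{Cov}T+\mathbb E\Lambda/m$. For every $p$-dimensional $E$,

$$\operatorname{tr}(P_E\operatorname{Cov}X)\le\operatorname{tr}\operatorname{Cov}T+\frac1m\,\mathbb E\sum_{i\le p}\lambda_i(\Lambda),$$

with equality exactly when $E\in\mathcal P$. Since $\mathcal P\ne\emptyset$, the statement on PCA follows.

*Part (i) under (S), and part (iii).* Let $W$ have dimension $p$. The decomposition into principal angles provides orthonormal bases $y_1,\dots,y_\ell$ of $P_SW^\perp$ and $z_1,\dots,z_\ell$ of $P_{S^\perp}W$, and angles $\theta_j\in(0,\pi/2]$, such that the path

$$W(t)=(W\cap S)\oplus\operatorname{span}\{y_j\cos t\theta_j+z_j\sin t\theta_j:\ j\le\ell\},\qquad0\le t\le1,$$

joins $S$ to $W$. Its orthogonal complement is

$$W(t)^\perp=(W^\perp\cap S^\perp)\oplus\operatorname{span}\{-y_j\sin t\theta_j+z_j\cos t\theta_j:\ j\le\ell\}.$$

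Apply Lemma 2 to one angle at a time. It shows that $f(W(t))$ is non-increasing and $f(W(t)^\perp)$ is non-decreasing.

By Lemma 1, $W\in\mathcal P$ exactly when $y_j\in N_1$ and $z_j\in N_2$ for all $j$. In that case both functions are constant. This proves the inclusion in (iii).

If $W\notin\mathcal P$ and $\sigma=\sigma_\Delta$, both functions are strictly monotone. Then $W$ is not a local solution of either problem, which proves (i) under (S). Under the additional assumptions in (iii), choose $\rho^2=(1+\eta)\lambda_{p+1}(\Lambda)$ in (4). Then $N_2=\{0\}$, and Lemma 2(b) gives strict monotonicity for every $W\ne S$.

*Maximization in part (i) without (S).* Take any $S\in\mathcal P$, and let $\Lambda_1$ be the restriction of $\Lambda$ to $S$. Set $\hat\Lambda=\Lambda_1\oplus\lambda_{p+1}(\Lambda)I\succeq\Lambda$. The mixture $\hat X=T+\hat\Lambda^{1/2}U$ is integrable and satisfies (S) with the subspace $S$. Denote its associated objects by $\hat\phi$ and $\hat{\mathcal P}$. We claim that, for every $p$-dimensional $E$ with basis $B$,

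$$\phi(E)\le\hat\phi(E)\le\hat\phi(S)=\phi(S).\tag{10}$$

Only the first inequality needs proof. In (2), fix $p$ vertices, and let $\{x:\langle n,x\rangle=\gamma\}$ be the hyperplane of $\mathbb R^p$ that they span. By (7), the expected volume given the pair $(T,\Lambda)$ of the remaining vertex is a positive multiple of

$$\mathbb E_U\max\big(|\langle n,BT\rangle-\gamma|,\ (n^\top B\Lambda B^\top n)^{1/2}|U_1|\big).\tag{11}$$

This does not decrease when $\hat\Lambda$ replaces $\Lambda$. Replacing the vertices one at a time proves (10), so $S\in\mathcal M_{\max}$.

Suppose that $B(\hat\Lambda-\Lambda)B^\top\ne0$ with positive probability. Choose a point $(t_0,\Lambda_0)$ with this property in the support of $(T,\Lambda)$, with $\Lambda_0$ positive definite. Choose a unit vector $n$ with $n^\top B(\hat\Lambda_0-\Lambda_0)B^\top n>0$. The support of $BX$ contains a neighborhood of $Bt_0$. It therefore contains $p$ points spanning the hyperplane through $Bt_0$ with normal $n$. For all configurations near this one, (11) increases strictly. They have positive probability, so the first inequality in (10) is strict.

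Consequently, a maximizer $E$ satisfies $B\Lambda B^\top=B\hat\Lambda B^\top$ a.s. and belongs to $\hat{\mathcal P}$. Then $T$ lies in a translate of $E$ and $\operatorname{tr}(P_E\Lambda)=\operatorname{tr}\Lambda_1$ a.s. By Ky Fan's principle, $E\in\mathcal P$.

*Minimization in part (ii).* Let $h(t)=\mathbb P(U_1\ge t)$. This function is continuous, and strictly decreasing on $[-1,1]$. Put $c=\int_{\mathbb R^q}h(\|x\|)\,dx\in(0,\infty)$. Let $W$ have dimension $p$, and let $B$ be an orthonormal basis of $W^\perp$.

An infimum of expectations is at least the expectation of the infimum. Hence the halfspace depth of $B\tilde X$ is pointwise at least the expected depth of its conditional distribution given $(T,\Lambda)$. That distribution is the one of $BT+(BL^2B^\top)^{1/2}(U_1,\dots,U_q)^\top$. Integrating and using (1),

$$\sigma_H(B\tilde X)\ge c\,\mathbb E\det(BL^2B^\top)^{1/2}\ge c\,\mathbb E\rho^q.\tag{12}$$

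The finiteness assumption therefore gives $\mathbb E\rho^q<\infty$. For $W=S$ the depth at $x$ equals $\mathbb Eh(\|x\|/\rho)$, so equality holds throughout (12).

Applying (6) along the path $W(t)^\perp$ gives $D(W^\perp)\le D(S^\perp)$, with equality exactly when $P_{S^\perp}W\subset N_2$. By (5) and Lemma 1, it remains to show that equality throughout (12) is equivalent to $P_SW^\perp\subset N_1$. This inclusion says that $BL^2B^\top=\rho^2I$ a.s. and that $\tau=BT$ is a.s. constant. These two properties clearly give equality.

Conversely, assume equality. Since $BL^2B^\top\succeq\rho^2I$, the two matrices are equal a.s. The pointwise inequality between depths is also an equality for almost every $x$. For such an $x$, let $u$ be a unit vector attaining the depth. Since $\langle u,x-\tau\rangle\le\|x-\tau\|$, we get

$$h(\langle u,x-\tau\rangle/\rho)=h(\|x-\tau\|/\rho)\tag{13}$$

a.s., and hence on the support of $(\tau,\rho)$ in $\mathbb R^q\times(0,\infty)$.

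Suppose that this support contains $(\tau_0,\rho_0)$ and $(\tau_1,\rho_1)$ with $\tau_0\ne\tau_1$. Choose $x$ as above in the nonempty open set where $0<\|x-\tau_0\|<\rho_0$ and $\langle x-\tau_0,x-\tau_1\rangle<0$. At the first point, (13) forces $u=(x-\tau_0)/\|x-\tau_0\|$. At the second point, the left side of (13) then exceeds $1/2$, whereas the right side does not. Hence $\tau$ is constant.

*Maximization in part (ii).* Let $S\in\mathcal P$ be spanned by the unit vector $y$, and translate so that $T\in S$. Any other line is spanned by a unit vector $w$ with $s=\langle w,y\rangle\in[0,1)$. Let $\mu$ be a median of $\langle y,X\rangle$. By (2) and (7),

$$\begin{aligned}\sigma_H(\langle w,X\rangle)&\le\mathbb E\max\big(s|\langle y,T\rangle-\mu|,\ \|\Lambda^{1/2}w\|\,|U_1|\big)\\&\le\mathbb E\max\big(|\langle y,T\rangle-\mu|,\ \|\Lambda^{1/2}y\|\,|U_1|\big)=\sigma_H(\langle y,X\rangle).\end{aligned}$$

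Since $0$ is in the support of $U_1$, equality forces $\langle y,T\rangle=\mu$ a.s., and then $\|\Lambda^{1/2}w\|=\|\Lambda^{1/2}y\|$ a.s. So the line spanned by $w$ is a maximizer only if it belongs to $\mathcal P$.

*Part (iv).* For a $k\times m$ matrix $B$ with orthonormal rows, $BX$ has the distribution of $BT+(B\Sigma B^\top)^{1/2}\,r(U_1,\dots,U_k)^\top$. By (1), $\sigma(BX)=C_k\det(B\Sigma B^\top)^{1/2}$, where $C_k$ does not depend on $B$. Up to positive factors, the two objective functions are therefore those of the simplicial depth with $r=1$, and (i) applies. ∎

**Corollary 1.** *Assume (S) and $\mathbb E\|X\|<\infty$. Let $\hat E_n$ solve either problem for the simplicial depth and the empirical distribution of $n$ independent copies of $X$. Then the distance from $\hat E_n$ to $\mathcal P$ tends to zero a.s.*

**Proof.** Simplices with a repeated vertex have volume zero. By (2), the empirical objective function is thus a U-statistic times a factor tending to one. Its kernel is integrable and is Lipschitz in $B$, with integrable constant $C\prod_i(1+\|X_i\|)$. Apply the strong law for U-statistics to this constant and to the kernel at a countable dense set of matrices $B$. This gives a.s. uniform convergence to the continuous function $\phi$. The claim follows from compactness and Proposition 1(i). ∎

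## 4 Sharpness of the assumptions

Proposition 1 has three restrictions beyond integrability: $p=1$ for maximization with the halfspace depth, condition (S) for minimization, and the choice of depth. None can be removed. The proofs are in Sections B–D of the Supplemental Material.

**Proposition 2.** *For all $2\le p<m$ there is a bounded, absolutely continuous random vector $X=T+\varepsilon$, with $T$ taking three values and $\varepsilon$ spherically symmetric and independent of $T$, such that $\mathcal M_{\min}=\mathcal P\not\subset\mathcal M_{\max}$ for the halfspace depth.*

The next result concerns the smallest dimension in which (S) is not automatic.

**Proposition 3.** *For $m=3$ and $p=1$ there is a mixture of three bounded, centered elliptical distributions such that $\mathcal M_{\max}=\mathcal P=\{S\}$ and $S\notin\mathcal M_{\min}$, for both the halfspace and the simplicial depth.*

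Finally, the result of Francisci and Agostinelli has a converse.

**Proposition 4.** *Let $X$ be any random vector with a nonsingular covariance matrix. Suppose that one subspace belongs to $\mathcal M_{\min}$ for every statistical data depth with $0<\phi<\infty$. Then $X$ is elliptically symmetric. The same holds for $\mathcal M_{\max}$.*

## 5 Minimization and maximization for general distributions

For an elliptical distribution, minimization and maximization still agree after any linear change of coordinates. We now determine all distributions with this property.

Let $X$ and the depth be arbitrary, except that $\phi$ is finite, positive and continuous in dimensions $p$ and $q$. For the simplicial depth this holds whenever $X$ is integrable and not concentrated on a hyperplane. For full-rank matrices $B$ of size $p\times m$ and $C$ of size $q\times m$, put

$$[B,C]=\left|\det\begin{pmatrix}B\\C\end{pmatrix}\right|,\qquad\sigma^*(B)=\max_C\frac{[B,C]}{\sigma(CX)}.$$

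**Proposition 5.** *The following statements are equivalent.*

*(a) $\mathcal M_{\min}=\mathcal M_{\max}$ for every nonsingular linear image of $X$.*

*(b) $\mathcal M_{\min}\cap\mathcal M_{\max}\ne\emptyset$ for every nonsingular linear image of $X$.*

*(c) There is a constant $\kappa>0$ such that $\sigma(BX)=\kappa\,\sigma^*(B)$ for all $B$.*

**Proof.** For a nonsingular $A$, let $\Omega=(A^\top A)^{-1}$ and $|B|_\Omega=\det(B\Omega B^\top)^{1/2}$. By (1), the two problems for $AX$ are

$$\alpha(\Omega)=\max_B\frac{\sigma(BX)}{|B|_\Omega},\qquad\beta(\Omega)=\min_C\frac{\sigma(CX)}{|C|_\Omega},$$

and orthogonality becomes $B\Omega C^\top=0$. Fischer's determinant inequality states that $[B,C](\det\Omega)^{1/2}\le|B|_\Omega|C|_\Omega$, with equality exactly when $B\Omega C^\top=0$. Therefore

$$\max_B\frac{\sigma^*(B)}{|B|_\Omega}=\frac1{\beta(\Omega)(\det\Omega)^{1/2}},\tag{14}$$

and the maximizers in (14) are precisely the complements of the minimizers defining $\beta(\Omega)$. Thus (c) implies (a), which implies (b).

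Assume (b). The functions $\log\alpha$ and $\log\beta$ are locally Lipschitz on the cone of positive definite matrices, hence differentiable almost everywhere. At a point where both are differentiable, take optimal $B$ and $C$ with $B\Omega C^\top=0$. The gradient of each optimal value equals that of the function attaining it, so

$$\nabla(\log\alpha+\log\beta)=-\tfrac12B^\top(B\Omega B^\top)^{-1}B-\tfrac12C^\top(C\Omega C^\top)^{-1}C=-\tfrac12\Omega^{-1}.$$

Hence $\alpha(\Omega)\beta(\Omega)(\det\Omega)^{1/2}$ is a constant $\kappa$. By (14), for all $\Omega$,

$$\max_B\frac{\sigma(BX)}{|B|_\Omega}=\max_B\frac{\kappa\,\sigma^*(B)}{|B|_\Omega}.$$

We may restrict both maxima to matrices with orthonormal rows. Fix such a matrix $B_0$, with row space $E$, and take $\Omega=I+tP_{E^\perp}$. Then $|B_0|_\Omega=1$ and $|B|_\Omega^2\ge1+t\operatorname{tr}(BP_{E^\perp}B^\top)$. Both numerators are continuous, so as $t\to\infty$ the two maxima tend to $\sigma(B_0X)$ and $\kappa\sigma^*(B_0)$. This is (c). ∎

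**Example 3 (The plane).** Let $m=2$. For the halfspace and simplicial depths, $u\mapsto\sigma(\langle u,X\rangle)$ is a norm and $\sigma^*$ is its antinorm. Condition (c) says that the unit circle is a Radon curve (see Martini and Swanepoel, 2006). For the uniform distribution on the vertices of any triangle, the norm is proportional to the range of the three projected vertices. Its unit circle is an affinely regular hexagon, which is a Radon curve, so the two procedures agree. They need not agree with PCA: for an equilateral triangle they select the directions of the three sides, whereas every direction solves PCA.

## 6 Concluding remarks

The agreement between central subspaces and principal components does not require any symmetry of the data along the subspace. In Example 2, minimization recovers the signal subspace with either of the two standard depths. The depths behave differently under maximization, so for dimension reduction to $p\ge2$ components the simplicial depth has a guarantee that the halfspace depth lacks. The noise in Proposition 2 has two very different scales, and we do not know whether such a failure can occur with Gaussian noise of constant variance.

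# Supplemental material

## A Perturbation of the halfspace dispersion

We extend $d_H$ and $\sigma_H$ to finite measures by homogeneity. For a unit vector $u$, let $O_{x,u}=\{y:\langle u,y-x\rangle>0\}$. For a finite measure $Q$, the function $u\mapsto Q(O_{x,u})$ is lower semicontinuous. We denote its minimum by $d^\circ(x,Q)$ and its compact set of minimizers by $M(x)$. The following lemma uses standard semicontinuity arguments; its second part is a version of Danskin's formula for the derivative of a minimum.

**Lemma 3.** *On finite measures supported in a fixed ball, $\sigma_H$ is weakly continuous, and*

$$\lim_{\delta\downarrow0}\frac{\sigma_H(Q+\delta\nu)-\sigma_H(Q)}\delta=J(\nu):=\int\min_{u\in M(x)}\nu(O_{x,u})\,dx.$$

**Proof.** For $u\in M(x)$ and $t>0$ we have $d_H(x+tu,Q)\le d^\circ(x,Q)\le d_H(x,Q)$. So $d^\circ=d_H$ at the continuity points of $d_H$. The discontinuities lie on the boundaries of the convex sets $\{d_H\ge r\}$ with $r$ rational. Hence $d^\circ=d_H$ almost everywhere.

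If $Q_n\to Q$ weakly, the portmanteau theorem gives $\limsup d_H(x,Q_n)\le d_H(x,Q)$. Applied to the projections along a convergent subsequence of minimizing directions, it also gives $\liminf d^\circ(x,Q_n)\ge d^\circ(x,Q)$. All these depths vanish outside the ball, so continuity follows by dominated convergence.

Next, the quotient $\{d^\circ(x,Q+\delta\nu)-d^\circ(x,Q)\}/\delta$ is at most $\min_{u\in M(x)}\nu(O_{x,u})$. It is at least $\nu(O_{x,u_\delta})$, where $u_\delta$ is a minimizer for $Q+\delta\nu$. By lower semicontinuity, every limit point of $u_\delta$ belongs to $M(x)$, and the quotient converges to its upper bound. Dominated convergence completes the proof. ∎

## B Maximization with the halfspace depth

**Proof of Proposition 2.** Let $T$ take the values $0$, $e_1$ and $a=-\eta^2e_1+\eta e_2$ with probabilities proportional to $1$, $1$ and $\delta$. With probability $1/2$ each, let $\varepsilon$ be uniform on the centered ball of radius $3$ or of radius $\tau$. We choose the small positive parameters $\eta$, $\delta$, $\tau$ in this order. Proposition 1(ii) gives $\mathcal M_{\min}=\mathcal P$.

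The subspace $S=\operatorname{span}(e_1,\dots,e_p)$ belongs to $\mathcal P$. Let $E$ be obtained from it by replacing $e_2$ with $e_{p+1}$. We show that $\phi(E)>\phi(S)$.

For $b\in\mathbb R^p$, let $\nu_b$ be the sum of a unit atom at $b$ and the translate by $b$ of the $p$-dimensional marginal of the uniform distribution on the ball of radius $3$. Put $Q=\nu_0+\nu_{e_1}$ and $a'=-\eta^2e_1$. As $\tau\to0$, the projections of $X$ on $S$ and on $E$ converge weakly, up to a common normalization, to $Q+\delta\nu_a$ and $Q+\delta\nu_{a'}$. By Lemma 3, it suffices to prove $J(\nu_{a'})>J(\nu_a)$ for small $\eta$.

We have

$$\nu_b(O_{x,u})=g(\langle u,x-b\rangle)+\mathbf 1\{\langle u,b\rangle>\langle u,x\rangle\},$$

where $g$ is non-increasing and continuously differentiable, with $g(0)=1/2$ and $g'<0$ on $(-3,3)$.

Fix $x$ off the first axis. Let $u^*$ be the unit vector orthogonal to $x$ with the smallest first coordinate. Then $u_1^*=-(1-x_1^2/\|x\|^2)^{1/2}<0$, and $u_2^*$ has the sign of $x_1x_2$. Moreover,

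$$Q(O_{x,u^*})=\tfrac12+g(-u^*_1)<1.$$

So the minimizing halfspaces contain neither atom of $Q$. In particular, $\langle u,x\rangle\ge0$ for $u\in M(x)$, and equality is possible only for $u=u^*$.

Write $j_b(x)=\min_{u\in M(x)}\nu_b(O_{x,u})$ and let $\eta\to0$. There are two cases.

1. If $t=\max_{u\in M(x)}\langle u,x\rangle>0$, then $j_a(x)$ and $j_{a'}(x)$ both tend to $g(t)$.
2. Otherwise $M(x)=\{u^*\}$. Then $j_{a'}(x)\to3/2$ and $\limsup j_a(x)\le3/2$. If $x_1x_2<0$, then $j_a(x)\to1/2$.

These functions are uniformly bounded and vanish outside a fixed ball. By Fatou's lemma, it remains to find a nonempty open set on which case 2 holds and $x_1x_2<0$.

Take $x$ with $1/2<x_1/\|x\|<3/4$, $x_2<0$ and $\|x\|$ small. Suppose that some $u\in M(x)$ has $\langle u,x\rangle>0$. Since $u_1^*<-1/2$,

$$g(\langle u,x\rangle)+g(\langle u,x\rangle-u_1)\le\tfrac12+g(\tfrac12),$$

which forces $u_1<0$ for small $\|x\|$. Both atoms then lie outside the closure of $O_{x,u}$, so $u$ is a critical point on the sphere of the left side. Its gradient is $-g'(\langle u,x\rangle-u_1)e_1+O(\|x\|)$, and the coefficient of $e_1$ is bounded away from zero. Hence $u=-e_1+O(\|x\|)$. This gives $\langle u,x\rangle=-x_1+O(\|x\|^2)<0$, a contradiction. ∎

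## C Minimization without a common shape

**Proof of Proposition 3.** Let the random vector $a$ take the values $(1,0)$, $(0,1)$ and $(s,s)$ with probabilities proportional to $1$, $1$ and $\delta$. Put $b=(a_1,\epsilon a_2)^\top$, $T=0$ and

$$\Lambda=\begin{pmatrix}bb^\top&0\\0&\|b\|^2\end{pmatrix}+\epsilon^4I_3.$$

We choose the small positive parameters $s$, $\delta$, $\epsilon$ in this order. The only line that is leading for all three components is $S=\operatorname{span}(e_3)$. By Proposition 1, $\mathcal M_{\max}=\mathcal P=\{S\}$ for both depths. We show that $\sigma(X_1,X_2)>\sigma(X_3,X_2)$, where $X_i$ now denotes a coordinate of $X$.

In dimension three, $U_1$ is uniform on $[-1,1]$. Let $Q$ be the sum of the uniform distributions on the planar segments $[-e_1,e_1]$ and $[-e_2,e_2]$. Let $\nu$ and $\nu'$ be the distributions of $s(U_1,U_1)$ and $s(U_1,U_2)$. As $\epsilon\to0$, the uniformly bounded vectors $(X_1,X_2/\epsilon)$ and $(X_3,X_2/\epsilon)$ converge in distribution to $(Q+\delta\nu)/(2+\delta)$ and $(Q+\delta\nu')/(2+\delta)$.

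By (1), (2) and Lemma 3, it suffices to show that the right derivative of $\sigma(Q+\delta\nu)$ at $\delta=0$ exceeds the one for $\nu'$. The measures $\nu$ and $\nu'$ have the same marginals, and

$$\int y_1^2y_2^2\,d(\nu-\nu')=s^4\Big(\frac15-\frac1{15}\Big)=\frac{2s^4}{15}.$$

*Simplicial depth.* The derivative is a positive multiple of the mean area of a triangle with two vertices drawn from $Q/2$ and the third vertex $y$ drawn from $\nu$. If the first two vertices lie on the same axis, the area involves only one coordinate of $y$, so the contributions for $\nu$ and $\nu'$ agree.

Otherwise, twice the area is $|V-c|$, where $c=y_1y_2$, $V=(Z_1-y_1)(Z_2-y_2)$, and $Z_1,Z_2$ are independent and uniform on $[-1,1]$. For small $y$ we have $\mathbb E|V|=(1+y_1^2)(1+y_2^2)/4$ and $\mathbb E\operatorname{sgn}V=c$. Near zero, the density of $V$ is $f_V(t)=\frac12\log(1/|t|)+O(1)$, uniformly in $y$. Hence

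$$\begin{aligned}\mathbb E|V-c|&=\mathbb E|V|-c\,\mathbb E\operatorname{sgn}V+2\int_0^c(c-t)f_V(t)\,dt\\&=\frac{1+y_1^2+y_2^2}4+\frac{c^2}2\log\frac1{|c|}+O(c^2).\end{aligned}$$

Its integral against $\nu-\nu'$ is $\frac2{15}s^4\log(1/s)+O(s^4)$, which is positive for small $s$.

*Halfspace depth.* Points outside the square $|x_1|+|x_2|\le1$ contribute nothing to $J(\nu)$ or $J(\nu')$. The square consists of eight copies of the sector $0<x_2<x_1$, $x_1+x_2<1$. Let $x$ lie in this sector. For $u$ in the open positive quadrant and $r=u_2/u_1$,

$$2Q(O_{x,u})=(1-x_1-x_2r)_++(1-x_2-x_1/r)_+.$$

This function is strictly decreasing up to $r=x_1/(1-x_2)$, concave up to $r=(1-x_1)/x_2$, and strictly increasing afterwards. Its values at these two points are $(1-x_1-x_2)/(1-x_2)$ and $(1-x_1-x_2)/(1-x_1)$. The first is the smaller, and it is less than $1$.

Other directions do worse. If $\langle u,x\rangle\le0$, the mass is at least $1/2$. If $\langle u,x\rangle>0$, changing the sign of a negative coordinate of $u$ reduces the mass. The coordinate directions correspond to the limits $r\to0$ and $r\to\infty$. Thus the minimizing halfplane is unique, and its boundary passes through $x$ and $(0,1)$.

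A point $y$ near the origin lies in this halfplane exactly when $x_1/(1-x_2)<y_1/(1-y_2)$. For $0\le t\le1$, the part of the sector where $x_1/(1-x_2)<t$ is a triangle of area $A(t)=t^2/(2+2t)$. Summing over the eight sectors gives $J(\nu)=\int\psi\,d\nu$, and likewise for $\nu'$, where

$$\begin{aligned}\psi(y)&=\sum_\pm\Big\{A\Big(\frac{|y_1|}{1\pm y_2}\Big)+A\Big(\frac{|y_2|}{1\pm y_1}\Big)\Big\}\\&=2A(|y_1|)+2A(|y_2|)+6y_1^2y_2^2+O(\|y\|^5).\end{aligned}$$

Therefore $J(\nu)-J(\nu')=\frac45s^4+O(s^5)$, which is positive for small $s$. ∎

## D Arbitrary data depths

**Proof of Proposition 4.** Let $S$ be the subspace in the hypothesis. For a distribution $P$ with mean $\mu_P$ and nonsingular covariance matrix $\Sigma_P$, consider

$$d(x,P)=c(P)\exp\{-(x-\mu_P)^\top\Sigma_P^{-1}(x-\mu_P)\},$$

where $c(P)\in(0,1]$ depends only on the affine equivalence class of $P$. For all other distributions, use the halfspace depth. This defines a statistical data depth with respect to central symmetry, and $0<\phi<\infty$.

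Suppose that some $q$-dimensional projection of $X$ is not affinely equivalent in distribution to the projection on $S^\perp$. Taking $c$ sufficiently small on its class and equal to $1$ elsewhere contradicts $S\in\mathcal M_{\min}$. So all $q$-dimensional projections are affinely equivalent.

This property is preserved when we standardize $X$ to have mean zero and identity covariance. The projections then agree in distribution up to orthogonal transformations. Let $\chi$ be the characteristic function of the standardized vector, and fix $r>0$. The functions $\operatorname{Re}\chi(ru)$ and $(\operatorname{Im}\chi(ru))^2$ are even and continuous on the unit sphere. Each has the same mean on the unit spheres of all $q$-dimensional subspaces, and hence, by averaging, of all hyperplanes.

By Funk's theorem, an even continuous function is determined by these last means (Gardner, 2006, Appendix C). So both functions are constant. The odd continuous function $\operatorname{Im}\chi(ru)$ vanishes somewhere on the sphere, hence everywhere. Thus $\chi$ is radial, and $X$ is elliptically symmetric.

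For $\mathcal M_{\max}$, replace $q$ by $p$ and take $c$ small on the class of the projection on $S$. ∎
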